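# Limits on the Tracking Gain of Consensus NLMS Filters from Temporal Dependence of Stationary Exogenous Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** For small gains and weakly dependent regressors, the mean square error of the consensus normalized least mean squares (NLMS) filter is approximated by a deterministic formula with a noise term and a lag term. We ask how far temporal dependence can push the true lag below this prediction. The regressors are strictly stationary and independent of the white noise and drift, and the gains lie in the usual admissible range. No mixing is assumed. For isotropic drift, the lag is at least 1/28 of its prediction on every connected undirected network and in every dimension. For a drift covariance with large condition number $\kappa$, the greatest possible improvement over all dimensions is of exact order $\log\kappa$. A time reversal inequality bounds the noise term in the opposite direction, within a universal factor of its prediction when the normalized noise covariance is proportional to the normalized information. Under an additional excitation condition, we also obtain a matching upper bound on the lag for isotropic drift.

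**Key words.** distributed adaptive filter, consensus algorithm, least mean squares, dependent regressors, tracking performance, time reversal

**AMS subject classifications.** 93E11, 93E35, 62M20, 68W15

## 1. Introduction

A network of adaptive filters can follow a moving parameter that none of its members can identify alone. Its designer has to balance the error caused by observation noise against the error caused by lagging behind the parameter. This is usually done by replacing the random information matrices with their means and solving a Lyapunov equation.

For one sensor, Guo and Ljung [7] justified this procedure for small gains and weakly dependent signals, building on the stability theory of [6]. Xie and Guo [15] extended it to the consensus NLMS filter under a cooperative information condition. Their remainder vanishes as the gain tends to zero for a fixed network and a fixed regressor process. Its size depends on the network and on the decay of dependence, so it gives no uniform comparison at a given gain.

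Other performance results assume independent regressors [11], treat correlated regressors for small gains [12], or give upper bounds through a worst-case contraction rate [4, 14]. The closest comparison result we know is due to Vizuete, Frasca, and Panteley [13]. They bound the variance of noisy consensus from below by that of the mean system when the update matrices are independent and identically distributed. Independence matters there because the mean of a product is then the product of the means. For dependent regressors this fails, and sinusoidal inputs are known to make LMS behave quite unlike its averaged model [5].

This suggests a question that does not seem to have been considered. *If the mean information at each sensor is fixed, how much better than the formula can the network track, through the timing of that information alone?*

We answer it for strictly stationary regressors that are independent of the noise and drift. With isotropic drift, the lag can be improved by at most an absolute factor. With a nonsingular drift covariance, the factor is at most logarithmic in its condition number, and periodic regressors attain this order as the dimension grows. These bounds do not involve the graph, the number of sensors, or any mixing rate, and every sensor may have degenerate information. We also show that a regressor process and its time reversal cannot both beat the predicted lag, apart from a factor that tends to one for small gains. This leads to an upper bound on the noise term. Unlike [15], we exclude feedback, and an example shows that the dimension-free bound needs this restriction.

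Sections 2 and 3 describe the filter and the conditions. Section 4 states the theorems and section 5 proves them. Section 6 gives two examples marking their limits, and section 7 concludes.

## 2. Problem formulation

Sensor $i=1,\dots,n$ observes

$$y_k^i=(\varphi_k^i)^T\theta_k+v_k^i,\qquad \theta_k=\theta_{k-1}+\gamma\omega_k\in\mathbb R^m .$$

The network has a symmetric stochastic weight matrix $\mathcal A=(a_{ij})$ and Laplacian $\mathcal L=I-\mathcal A$. The filter of [15] is

$$\hat\theta_{k+1}^i=\hat\theta_k^i+\mu\Big\{\frac{\varphi_k^i}{1+\|\varphi_k^i\|^2}\big[y_k^i-(\varphi_k^i)^T\hat\theta_k^i\big]-\nu\sum_j a_{ij}(\hat\theta_k^i-\hat\theta_k^j)\Big\}.$$

Throughout, the gains are *admissible*, meaning that

$$\mu>0,\qquad \nu>0,\qquad \beta\triangleq\mu(1+2\nu)\le1 .$$

Put $S=\mathbf 1_n\otimes I_m$, $V_k=\mathrm{col}\{v_k^i\}$, and

$$F_k^i=\frac{\varphi_k^i(\varphi_k^i)^T}{1+\|\varphi_k^i\|^2},\qquad F_k=\mathrm{diag}\{F_k^i\},\qquad L_k=\mathrm{diag}\Big\{\frac{\varphi_k^i}{1+\|\varphi_k^i\|^2}\Big\},$$

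$$G_k=F_k+\nu(\mathcal L\otimes I_m),\qquad B_k=\mu G_k .$$

Since $0\le\mathcal L\le2I$, we have $0\le B_k\le\beta I$. The error $\tilde\Theta_k=\mathrm{col}\{\hat\theta_k^i-\theta_k\}$ satisfies

$$\tilde\Theta_{k+1}=(I-B_k)\tilde\Theta_k+\mu L_kV_k-\gamma S\omega_{k+1}. \tag{2.1}$$

Let $P_v$ and $Q$ be the covariances of $V_k$ and $\omega_k$, and let $T_k=L_kP_vL_k^T$. Write $F^i,F,G,T$ for the means of $F_k^i,F_k,G_k,T_k$. The approximation in [15, Corollary 4.4 and (4.5)] reads

$$\mathbb E\|\tilde\Theta_k\|^2\approx\mu\hat r_v+\frac{\gamma^2}{\mu}\hat r_\omega,\qquad \hat r_v=\tfrac12\mathrm{Tr}(G^{-1}T),\quad \hat r_\omega=\tfrac12\mathrm{Tr}(G^{-1}SQS^T). \tag{2.2}$$

We shall compare each of its two coefficients with the exact one.

## 3. Definitions and conditions

### 3.1. Some definitions

We write $\|X\|$ for the spectral norm, $\langle X,Y\rangle=\mathrm{Tr}(X^TY)$, and $|X|=\langle X,X\rangle^{1/2}$. Let

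$$\Phi(k,j)=(I-B_{k-1})\cdots(I-B_j),\qquad \Phi(j,j)=I,\qquad \Phi_t=\Phi(t,0).$$

**Definition 3.1.** The *exact noise and lag coefficients* are

$$r_v=\mu\sum_{t\ge0}\mathbb E\,\mathrm{Tr}(\Phi_tT_{-1}\Phi_t^T),\qquad r_\omega=\mu\sum_{t\ge0}\mathbb E|\Phi_tSQ^{1/2}|^2 ,$$

with the value $+\infty$ allowed. The same quantities for the reversed process $\{\varphi_{-k}^i\}$ are denoted by $r_v^*$ and $r_\omega^*$.

For $Q>0$, put $\kappa=\lambda_{\max}(Q)/\lambda_{\min}(Q)$. The drift is *isotropic* if $\kappa=1$. By *periodic regressors* we mean a deterministic periodic sequence started at a uniformly distributed phase common to all sensors. Such a process is stationary.

### 3.2. Conditions

**Condition 3.1 (exogenous signals).** The process $\{(\varphi_k^1,\dots,\varphi_k^n),k\in\mathbb Z\}$ is strictly stationary. The sequences $\{V_k\}$ and $\{\omega_k\}$ are zero mean, white, mutually uncorrelated, and jointly independent of the regressors.

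**Condition 3.2 (mean information).** The graph is connected and $\sum_iF^i>0$.

*Remark 3.1.* Under Condition 3.1, expanding (2.1) from $\tilde\Theta_0=0$ shows that $\mathbb E\|\tilde\Theta_k\|^2$ increases to $\mu r_v+\gamma^2r_\omega/\mu$. Condition 3.2 gives $G>0$, so that (2.2) is defined. For stationary regressors it follows from the topology and information conditions of [15].

The last condition is used only to bound the lag from above.

**Condition 3.3 (excitation relative to the mean).** With $\mathcal F_k=\sigma\{\varphi_j^i:j\le k,\ 1\le i\le n\}$, there are an integer $h\ge1$ and $\delta\in(0,1]$ such that

$$\mathbb E\Big[\sum_{j=k}^{k+h-1}G_j\,\Big|\,\mathcal F_{k-1}\Big]\ge\delta hG\quad\text{a.s.}$$

*Remark 3.2.* On every graph, one may take $(h,\delta)=(1,1)$ for temporally independent regressors, $(2q,1/2)$ for $q$-dependent ones, and $(p,1)$ for regressors of period $p$.

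## 4. The main results

### 4.1. Performance bounds

**Theorem 4.1.** *Let Conditions 3.1 and 3.2 hold, and let $Q>0$. Then*

$$r_\omega\ge\frac{\hat r_\omega}{192+8\log_2\kappa}. \tag{4.1}$$

*If the drift is isotropic, then $r_\omega\ge\hat r_\omega/28$.*

Comparing the two directions of time gives much better constants, and also controls the noise.

**Theorem 4.2.** *Let Conditions 3.1 and 3.2 hold. For every $Q\ge0$,*

$$\sqrt{r_\omega r_\omega^*}\ge(1-\beta/2)\,\hat r_\omega. \tag{4.2}$$

*If $T_k\le\sigma^2F_k$ a.s., then*

$$r_v+r_v^*\le\frac{\sigma^2\,\mathrm{Tr}(G^{-1}F)}{(1-\beta/2)^2}. \tag{4.3}$$

*Remark 4.1.* We have $r_\omega^*=r_\omega$ if the regressors are reversible in time. The same holds if $n=1$ and the drift is isotropic, because $|\Phi_t|=|\Phi_t^T|$. In both cases $r_\omega\ge(1-\beta/2)\hat r_\omega$.

*Remark 4.2.* One can always take $\sigma^2=\|P_v\|$. If $T_k=\sigma^2F_k$, then (4.3) gives $r_v\le2(1-\beta/2)^{-2}\hat r_v$, and the factor 2 disappears for reversible regressors. This proportionality holds, for instance, when $P_v$ is a multiple of $I$ and all nonzero regressors have the same fixed length.

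**Theorem 4.3.** *Let Conditions 3.1–3.3 hold, let $Q>0$, and put $A=\delta^{-1}[1+\beta(h-1)]^2$. Then $r_\omega\le8\kappa A\,\hat r_\omega$.*

Together with Remark 3.1, these theorems give the following.

**Corollary 4.4.** *Let Conditions 3.1–3.3 hold and let the drift be isotropic. Then $\hat r_\omega/28\le r_\omega\le8A\hat r_\omega$. If also $T_k=\sigma^2F_k$ and $\tilde\Theta_0=0$, then*

$$\sup_k\mathbb E\|\tilde\Theta_k\|^2\le8\mu\hat r_v+8A\frac{\gamma^2}{\mu}\hat r_\omega .$$

Thus, within this class, the network enters the bound only through $h$, $\delta$ and the formula (2.2) itself.

### 4.2. Necessity of the logarithmic factor

**Theorem 4.5.**

(i) *For every connected network, all admissible gains and every integer $d\ge1$, there are periodic regressors in dimension $m=d+1$ and a covariance $Q$ with $\kappa\le4^d$ such that Conditions 3.1–3.3 hold and*

$$r_\omega\le\frac{42}{d}\,\hat r_\omega .$$

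(ii) *There is an absolute constant $c<1$ with the following property. For every $\mu\in(0,1)$, there are an admissible $\nu<1$ and periodic regressors, with $n=2$, $m=3$ and $Q=I$, such that Conditions 3.1–3.3 hold and $r_\omega\le c\,\hat r_\omega$.*

*Remark 4.3.* By (4.1) and (i), the supremum of $\hat r_\omega/r_\omega$ over all systems with condition number at most $\kappa$ has exact order $\log\kappa$ as $\kappa\to\infty$. By (ii), the single-sensor inequality of Remark 4.1 already fails for two sensors. The regressors depend on $\mu$, so there is no conflict with the asymptotic theorem of [15].

## 5. Proofs of the main results

Let $\bar B=\mu G$. For a deterministic matrix $X$ with $mn$ rows, define

$$J(X)=\sum_{t\ge0}\mathbb E|\Phi_tX|^2,\qquad \hat J(X)=\tfrac12\langle X,\bar B^{-1}X\rangle .$$

Then $r_\omega=\mu J(SQ^{1/2})$ and $\hat r_\omega=\mu\hat J(SQ^{1/2})$. For $Z=\mathrm{col}\{Z_1,\dots,Z_n\}$, where each block has $m$ rows, put

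$$\mathcal E(Z)=\langle Z,\bar BZ\rangle=\mu\sum_i\langle Z_i,F^iZ_i\rangle+\mu\nu\sum_{i<j}a_{ij}|Z_i-Z_j|^2. \tag{5.1}$$

### 5.1. Proof of Theorem 4.1

The idea is that the filter cannot forget a direction much sooner than its mean information allows. The difficulty is to add up all directions and sensors without losing a factor for each time scale.

**Lemma 5.1.** *If $X_{s+1}=(I-B_s)X_s$, then for $a\le b$ and every $Y$,*

$$\sum_{s=a}^{b-1}\langle X_s,B_sX_s\rangle\le|X_a|^2-|X_b|^2, \tag{5.2}$$

$$\langle Y,X_a-X_b\rangle^2\le\big(|X_a|^2-|X_b|^2\big)\sum_{s=a}^{b-1}\langle Y,B_sY\rangle. \tag{5.3}$$

*For deterministic $Y$, we have $\mathbb E\langle Y,(I-\Phi_t)Y\rangle\le2t\,\mathcal E(Y)$.*

*Proof.* Inequality (5.2) follows from $B_s^2\le B_s$. Since $X_a-X_b=\sum_sB_sX_s$, the Schwarz inequality gives (5.3).

Now take $X_0=Y$ and $x=\langle Y,Y-X_t\rangle\ge0$. Then $|Y|^2-|X_t|^2=2x-|Y-X_t|^2\le2x$. Hence (5.3) gives $x\le2\sum_{s<t}\langle Y,B_sY\rangle$, and we take expectations. ∎

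The next lemma transfers this estimate to the individual sensors. Let $U_t^i$ be the $i$th $m\times m$ block of $\Phi_tS$.

**Lemma 5.2.** *We have $\|U_t^i\|\le1$, and for deterministic $Y$,*

$$\mathbb E\sum_i\langle Y_i,(I-U_t^i)Y_i\rangle\le6t\,\mathcal E(Y).$$

*Proof.* The matrix $P=I_n-\mu\nu\mathcal L$ is symmetric and stochastic, with $0\le P\le I$ and $P_{ii}\ge1-\mu\nu\ge\mu$. Hence block $(i,j)$ of $I-B_k$ has norm at most $P_{ij}$. Block $(i,j)$ of $\Phi_t$ can therefore be written as $p_{ij}\Psi_{ij}$, where $(p_{ij})=P^t$ and $\|\Psi_{ij}\|\le1$. In particular, $U_t^i=\sum_jp_{ij}\Psi_{ij}$ is a contraction.

The quadratic form $q_{ij}(x,y)=|x|^2+|y|^2-2\langle x,\Psi_{ij}y\rangle$ is nonnegative. Writing $(Y_i,Y_i)=(Y_i,Y_j)+(0,Y_i-Y_j)$, we get

$$q_{ij}(Y_i,Y_i)\le2q_{ij}(Y_i,Y_j)+2|Y_i-Y_j|^2 .$$

Multiply by $p_{ij}/2$ and sum over $i,j$. This gives

$$\sum_i\langle Y_i,(I-U_t^i)Y_i\rangle\le2\langle Y,(I-\Phi_t)Y\rangle+2\langle Y,[(I-P^t)\otimes I]Y\rangle .$$

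Lemma 5.1 and $I-P^t\le t\mu\nu\mathcal L$ finish the proof. ∎

For a square matrix with singular value decomposition $\sum_as_au_av_a^T$ and a function $f$ with $f(0)=0$, let $f[\cdot]=\sum_af(s_a)u_av_a^T$. For $Z\in\mathbb R^{mn\times m}$, set $f[Z]=\mathrm{col}\{f[Z_i]\}$. We use this calculus as a matrix version of Maz'ya's truncation method [9]. The matrix inequalities behind the following lemma are known [1, 2].

**Lemma 5.3.**

(a) *Let $\{f_\tau\}$ be a measurable family of Lipschitz functions vanishing at zero. Suppose that $\int f_\tau'(s)^2\rho(d\tau)\le c$ for almost every $s>0$, where $\rho$ is a $\sigma$-finite measure. Then $\int\mathcal E(f_\tau[Z])\rho(d\tau)\le c\,\mathcal E(Z)$.*

(b) *If $Z$ has any number of columns and $Y_i=(Z_iZ_i^T)^{1/2}$, then $\mathcal E(Y)\le2\mathcal E(Z)$.*

The proof is in Appendix A. Let $N(Z)$ be the sum of the singular values of all the blocks $Z_i$.

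**Lemma 5.4.** *For every nonzero $Z\in\mathbb R^{mn\times m}$, we have $N(Z)^2\le56\,J(S)\,\mathcal E(Z)$.*

*Proof.* For real $\tau>0$, put $f_\tau(s)=(1-\tau/s)_+$, $Y=f_\tau[Z]$ and $t=\lfloor\tau\rfloor$. Expanding $|U_t^i-Y_iY_i^T|^2\ge0$ gives

$$|U_t^i|^2\ge2\langle Y_i,U_t^iY_i\rangle-|Y_iY_i^T|^2 .$$

By Lemma 5.2,

$$\mathbb E|\Phi_tS|^2\ge\sum_s\big[2f_\tau(s)^2-f_\tau(s)^4\big]-12\tau\,\mathcal E(f_\tau[Z]),$$

where $s$ runs over the singular values of the blocks of $Z$. Now

$$\int_0^\infty\big[2f_\tau(s)^2-f_\tau(s)^4\big]d\tau=\frac{7s}{15},\qquad \int_0^\infty f_\tau'(s)^2\,\tau\,d\tau=\frac14 .$$

Integrating over $\tau$ and using Lemma 5.3(a), we obtain $J(S)\ge\frac7{15}N(Z)-3\mathcal E(Z)$. Apply this to $\lambda Z$ with $\lambda=7N(Z)/(90\mathcal E(Z))$. The result is $J(S)\ge49N(Z)^2/(2700\,\mathcal E(Z))$, and $2700/49<56$. ∎

We now prove the theorem.

*Isotropic drift.* For $Z=\bar B^{-1}S$,

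$$2\hat J(S)=\mathcal E(Z)=\sum_i\mathrm{Tr}Z_i\le N(Z).$$

Lemma 5.4 therefore gives $\hat J(S)\le28J(S)$.

*General drift.* Scale $Q$ so that $\kappa^{-1}I\le Q\le I$. Put

$$X=SQ^{1/2},\quad X_t=\Phi_tX,\quad j_t=\mathbb E|X_t|^2,\quad J=J(X),\quad Z=\bar B^{-1}X,$$

and let $e=\mathcal E(Z)=\langle Z,X\rangle=2\hat J(X)$. We may assume $J\le e$, since otherwise (4.1) is clear. As $J(S)\le\kappa J$, Lemma 5.4 gives

$$N\triangleq N(Z)\le\sqrt{56\kappa}\,e. \tag{5.4}$$

We split $Z$ into dyadic pieces and treat near and distant scales separately, in the spirit of [3]. Fix an integer $\ell\ge1$. For $k,l\in\mathbb Z$, let

$$g_k(s)=\min(s,2^{k+1})-\min(s,2^k),\quad Z^k=g_k[Z],\quad Y^l=\sum_{k=l-\ell+1}^{l+\ell}Z^k,\quad t_l=\lfloor2^l\rfloor .$$

Then $Z=\sum_kZ^k$, with absolute convergence. The number $n_k=\sum_i\mathrm{rank}\,Z_i^k$ counts the singular values exceeding $2^k$, so

$$|Z^k|^2\le4^kn_k,\qquad \sum_k2^kn_k\le2N .$$

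The derivatives $g_k'$ are indicators of disjoint intervals, and $j_t$ is nonincreasing. Lemma 5.3(a) and comparison with $\int_0^\infty j_{\lfloor\tau\rfloor}d\tau=J$ give

$$\sum_k\mathcal E(Z^k)\le e,\qquad \sum_l\mathcal E(Y^l)\le2\ell e,\qquad \sum_l2^lj_{t_l}\le2J .$$

Telescoping in time for each $k$, we can write $e=\Sigma_1+\Sigma_2+\Sigma_3$, where

$$\Sigma_1=\sum_k\langle Z^k,X-X_{t_{k-\ell}}\rangle,\quad \Sigma_2=\sum_l\langle Y^l,X_{t_l}-X_{t_{l+1}}\rangle,\quad \Sigma_3=\sum_k\langle Z^k,X_{t_{k+\ell}}\rangle .$$

For a contraction $U$ and any square matrix $W$, we have $|(I-U)^TW|^2\le2\langle W,(I-U)W\rangle$. Since $\|Q\|\le1$, also

$$\langle W,(I-U)Q^{1/2}\rangle\le(\mathrm{rank}\,W)^{1/2}\,|(I-U)^TW| .$$

Apply these inequalities to each block. Lemma 5.2 and the Schwarz inequality yield

$$\mathbb E\Sigma_1\le\sum_k\big[12\cdot2^{k-\ell}n_k\,\mathcal E(Z^k)\big]^{1/2}\le2^{-\ell/2}\sqrt{24Ne}.$$

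By (5.3) and $t_{l+1}-t_l\le2^{l+1}$,

$$\mathbb E\Sigma_2\le\sum_l\big[2^{l+1}\mathcal E(Y^l)\,j_{t_l}\big]^{1/2}\le\sqrt{8\ell eJ}.$$

Finally,

$$\mathbb E\Sigma_3\le\sum_k2^k\big[n_kj_{t_{k+\ell}}\big]^{1/2}\le2^{-\ell/2}\cdot2\sqrt{NJ}.$$

Using $J\le e$ and (5.4), we arrive at

$$e\le7\cdot2^{-\ell/2}(56\kappa)^{1/4}e+\sqrt{8\ell eJ}.$$

For $\ell=11+\lceil\frac12\log_2\kappa\rceil$, the first term on the right is at most $e/2$. Hence $\hat J(X)=e/2\le16\ell J$, which proves (4.1). ∎

### 5.2. Proof of Theorem 4.2

Put $b=1-\beta/2$ and

$$M_k=I-\tfrac12B_k\ge bI,\qquad C_k=M_k^{-1}-I=B_k(2I-B_k)^{-1},\qquad \bar C=\mathbb EC_k .$$

Then $\bar B/2\le\bar C\le\bar B/(2b)$. Define

$$K(X)=\sum_{t\ge0}\mathbb E|\Phi(0,-t)M_{-t-1}X|^2,\qquad K^*(X)=\sum_{t\ge0}\mathbb E|\Phi_t^TM_tX|^2 .$$

By stationarity, $K^*$ is the functional $K$ of the reversed process.

**Lemma 5.5.** *For deterministic $X$, we have $4\sqrt{K(X)K^*(X)}\ge\langle X,\bar C^{-1}X\rangle$.*

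*Proof.* For $X\ne0$ both sums are positive, so we may assume that both are finite. The first step is a version in time of the Voigt bound in homogenization [8].

Let $Y_0=0$, $Y_{k+1}=(I-B_k)Y_k+M_kX$, and $Z_k=Y_k+Y_{k+1}$. Then $Z_k=M_k(2Y_k+X)$, and hence $Y_{k+1}-Y_k=X-C_kZ_k$. With $W=\bar C^{-1}X$,

$$\begin{aligned}|Y_{k+1}-W|^2-|Y_k-W|^2&=\langle Z_k-2W,X-C_kZ_k\rangle\\&\le\langle Z_k,X\rangle-2\langle W,X\rangle+\langle W,C_kW\rangle .\end{aligned}$$

Taking expectations and averaging over $k$ gives

$$\langle X,\bar C^{-1}X\rangle\le2\limsup_{k\to\infty}\mathbb E\langle X,Y_k\rangle. \tag{5.5}$$

Let $c_t=\mathbb E\langle X,\Phi_tX\rangle$. Since $M_k$ is the average of $I$ and $I-B_k$, stationarity gives

$$\mathbb E\langle X,Y_k\rangle=\sum_{t<k}\mathbb E\langle X,\Phi_tM_{-1}X\rangle=\sum_{t<k}\tfrac12(c_t+c_{t+1}).$$

The terms tend to zero because $K(X)<\infty$. Those with indices $2t$ and $2t+1$ add up to

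$$\tfrac12(c_{2t}+2c_{2t+1}+c_{2t+2})=2\,\mathbb E\big\langle\Phi_t^TM_tX,\ \Phi(0,-t)M_{-t-1}X\big\rangle .$$

By the Schwarz inequality, the upper limit in (5.5) is at most $2\sqrt{K(X)K^*(X)}$. ∎

The matrix $\Phi(0,-t)M_{-t-1}$ is the average of $\Phi(0,-t)$ and $\Phi(0,-t-1)$. Thus $K(X)\le J(X)$ by convexity, and likewise for the reversed process. Lemma 5.5 with $X=SQ^{1/2}$, together with $\bar C^{-1}\ge2b\bar B^{-1}$, proves (4.2).

For (4.3), we separate the dissipation due to measurements from that due to consensus. Put

$$B^0=\mu\nu(\mathcal L\otimes I),\quad M=I-\tfrac12B^0,\quad C^0=M^{-1}-I,\quad \Delta_k=C_k-C^0\ge0 .$$

We have $M_k=M-\frac\mu2F_k$, $M\ge(1-\mu\nu)I$, $F_k^2\le F_k$ and $b+\frac\mu2=1-\mu\nu$. Therefore

$$M_k\Delta_kM_k=\tfrac\mu2F_k-\tfrac{\mu^2}4F_kM^{-1}F_k\ge\tfrac b2\,\mu F_k, \tag{5.6}$$

$$M\Delta_kM=\tfrac\mu2F_k+\tfrac{\mu^2}4F_kM_k^{-1}F_k\le\tfrac{1-\mu\nu}{2b}\,\mu F_k,\qquad MC^0M\ge\tfrac{1-\mu\nu}2B^0. \tag{5.7}$$

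Since $4M_kC_kM_k=I-(I-B_k)^2$, stationarity gives

$$4\sum_{t\ge0}\mathbb E\,\mathrm{Tr}(\Phi_tM_{-1}C_{-1}M_{-1}\Phi_t^T)=\sum_{t\ge0}\big(\mathbb E|\Phi_t|^2-\mathbb E|\Phi_{t+1}|^2\big)\le mn .$$

Let $R=\mu\sum_t\mathbb E\,\mathrm{Tr}(\Phi_tF_{-1}\Phi_t^T)$, so that $r_v\le\sigma^2R$. Splitting $C_{-1}=\Delta_{-1}+C^0$ and using (5.6), we get

$$2bR+4K\big((C^0)^{1/2}\big)\le mn .$$

Add the same inequality for the reversed process, and apply Lemma 5.5 with $K+K^*\ge2\sqrt{KK^*}$. This gives

$$b(R+R^*)\le mn-\mathrm{Tr}(\bar C^{-1}C^0)=\psi(\mathbb E\Delta_0,C^0),$$

where

$$\psi(X,Y)=\mathrm{Tr}[(X+Y)^{-1}X]=mn-\mathrm{Tr}[(X+Y)^{-1}Y].$$

On positive semidefinite pairs with positive definite sum, $\psi$ is nondecreasing in $X$, nonincreasing in $Y$, and invariant under a common congruence. By (5.7),

$$\psi(\mathbb E\Delta_0,C^0)\le\psi(\mu F/b,B^0)\le b^{-1}\mathrm{Tr}(G^{-1}F).$$

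This proves (4.3). ∎

### 5.3. Proof of Theorem 4.3

Both $r_\omega$ and $\hat r_\omega$ are monotone and homogeneous in $Q$, so it suffices to take $Q=I$. Put $X_t=\Phi_tS$ and $j_t=\mathbb E|X_t|^2$. We start with a window estimate of the kind used in [6]. For $t\le s<t+h$,

$$|B_s^{1/2}X_t|\le|B_s^{1/2}X_s|+\beta\sum_{r=t}^{s-1}|B_r^{1/2}X_r| .$$

The strictly lower triangular $h\times h$ matrix of ones has norm at most $h-1$. So (5.2) gives

$$\sum_{s=t}^{t+h-1}\langle X_t,B_sX_t\rangle\le[1+\beta(h-1)]^2\big(|X_t|^2-|X_{t+h}|^2\big).$$

Since $X_t$ is $\mathcal F_{t-1}$-measurable, Condition 3.3 yields $h\,\mathbb E\mathcal E(X_t)\le A(j_t-j_{t+h})$. With $J_k=\sum_{t<k}j_t$, summation by parts gives

$$\sum_{t<k}(t+\tfrac12)\,\mathbb E\mathcal E(X_t)\le AJ_k .$$

Let $Y_i=\big[\sum_{t<k}(t+\frac12)U_t^i(U_t^i)^T\big]^{1/2}$. Apply Lemma 5.3(b) to the matrices $(t+\frac12)^{1/2}X_t$, $t<k$, placed side by side. It follows that $\mathbb E\mathcal E(Y)\le2AJ_k$.

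For numbers $u_t\in[0,1]$, expanding the square shows that $(\sum_tu_t)^2\le2\sum_t(t+\frac12)u_t$. Use this with $u_t=\|(U_t^i)^Tw\|^2$, where $w$ runs over an orthonormal eigenbasis of $Y_i$. Summing over $w$ and $i$ gives

$$\sum_{t<k}|X_t|^2\le\sqrt2\sum_i\mathrm{Tr}Y_i=\sqrt2\,\langle Y,S\rangle\le2\big[\hat J(S)\,\mathcal E(Y)\big]^{1/2}.$$

Taking expectations, we get $J_k^2\le8A\hat J(S)J_k$. Divide by $J_k$ and let $k\to\infty$. ∎

### 5.4. Proof of Theorem 4.5

An adaptive weight with a constant regressor acts as a high-pass filter on the prediction error, a classical effect in noise cancelling (cf. [5]). Its phase shift lets us insert a nonsymmetric matrix into the dynamics of the remaining coordinates while keeping their mean information fixed.

**Lemma 5.6.** *Fix $\mu\in(0,1)$ and a connected network. Let $\Lambda_i\ge0$, $D_i$ and $Q_0>0$ be real $d\times d$ matrices with $\|2D_i-I\|\le1$. Put*

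$$\Gamma=\mathrm{diag}\{\Lambda_i^{1/2}D_i\Lambda_i^{1/2}\}+\mathcal L\otimes I_d,\qquad \hat\Gamma=\mathrm{diag}\{\Lambda_i\}+\mathcal L\otimes I_d,$$

$$\mathcal I(\Gamma)=\int_0^\infty|e^{-\tau\Gamma}(\mathbf 1_n\otimes Q_0^{1/2})|^2d\tau ,$$

*and suppose that $-\Gamma$ and $-\hat\Gamma$ are Hurwitz. Let $m=d+1$ and $Q=\mathrm{diag}\{\lambda_{\min}(Q_0),Q_0\}$. Then there are an admissible $\nu<1$ and periodic regressors satisfying Condition 3.2 for which $r_\omega/\hat r_\omega$ is arbitrarily close to $\mathcal I(\Gamma)/\mathcal I(\hat\Gamma)$.*

The proof is in Appendix B. For invertible $D$, the requirement $\|2D-I\|\le1$ is equivalent to $D^{-1}+D^{-T}\ge2I$.

*Proof of* (i). If all sensors have the same regressor, then $G_kS=SF_k^1$. Both $r_\omega$ and $\hat r_\omega$ are then $n$ times their single-sensor values, whatever $\nu$ is. So we may take $n=1$.

Let $E$ be the shift on $\mathbb R^d$, with $Ee_j=e_{j+1}$ and $Ee_d=0$. Put

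$$\rho=1-\frac1d,\qquad \Lambda=\mathrm{diag}\{4^{-1},\dots,4^{-d}\},\qquad D=\frac1d(I-\rho E)^{-1}.$$

Then $D^{-1}+D^{-T}\ge2I$. Pairing a lacunary diagonal with a nonsymmetric Toeplitz matrix is suggested by McIntosh's counterexample to Kato's square root question [10].

If $\dot x=-\Gamma x$ and $w=(I-\rho E)\Lambda^{-1/2}x$, then $\dot w=-\Lambda^{1/2}x/d$. Since $\Lambda^{1/2}E\Lambda^{-1/2}=E/2$, the derivative of $d\|w\|^2$ equals $-2x^T(I-\rho E/2)x\le-\|x\|^2$. Hence $-\Gamma$ is Hurwitz and

$$\int_0^\infty\|e^{-\tau\Gamma}x\|^2d\tau\le d\,\|(I-\rho E)\Lambda^{-1/2}x\|^2. \tag{5.8}$$

Take $q=\sum_{j=1}^dj2^{-j}e_j$ and $Q_0=qq^T+4^{-d}I$. As $\|q\|^2<20/27$, we have $\kappa\le4^d$. The entries of $(I-\rho E)\Lambda^{-1/2}q$ are $1+(j-1)/d\le2$. Applying (5.8) to $q$ and to each $e_j$ gives

$$\mathcal I(\Gamma)\le4d^2+4^{-d}\cdot2d\sum_{j=1}^d4^j\le\frac{20}3d^2 .$$

On the other hand, $\mathcal I(\hat\Gamma)\ge\frac12q^T\Lambda^{-1}q\ge d^3/6$. The ratio is at most $40/d$, and Lemma 5.6 applies.

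*Proof of* (ii). Take $n=d=2$, $a_{12}=1$, $Q_0=I$, $D_2=I$, and

$$\Lambda_1=\begin{pmatrix}1&a\\a&1\end{pmatrix},\qquad \Lambda_2=\begin{pmatrix}\lambda&0\\0&0\end{pmatrix},\qquad D_1=\begin{pmatrix}1&-\zeta\\\zeta&1\end{pmatrix}^{-1},$$

with small $a,\lambda>0$. Since $\Gamma=\hat\Gamma$ at $\zeta=0$, it suffices to show that $\mathcal I(\Gamma)$ has a nonzero derivative there.

Up to $O(\zeta^2)$, the matrix $\Lambda_1^{1/2}D_1\Lambda_1^{1/2}$ has unit diagonal and off-diagonal entries $u_{12},u_{21}=a\pm\zeta\sqrt{1-a^2}$. When $u_{12}=u_{21}=0$, coordinate $j$ of the two sensors evolves separately, with matrix

$$A_j=\begin{pmatrix}2&-1\\-1&g_j\end{pmatrix},\qquad g_1=1+\lambda,\quad g_2=1 .$$

Near the origin, $\mathcal I$ is an even analytic function of $(u_{12},u_{21})$. Write its quadratic part as $c_0u_{12}u_{21}+c_{12}u_{12}^2+c_{21}u_{21}^2$. The coefficient $c_{jl}$ is the energy of the first-order response of coordinate $j$ to the initial value $\mathbf 1_2$ in coordinate $l$. By Parseval's identity,

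$$\begin{aligned}c_{jl}&=\frac1{2\pi}\int_{\mathbb R}\|(\mathrm is+A_j)^{-1}e_1\|^2\,|e_1^T(\mathrm is+A_l)^{-1}\mathbf 1_2|^2\,ds\\&=\frac1{2\pi}\int_{\mathbb R}\frac{(s^2+g_j^2+1)(s^2+(g_l+1)^2)}{|\det(\mathrm is+A_1)\det(\mathrm is+A_2)|^2}\,ds .\end{aligned}$$

The numerators for $c_{12}$ and $c_{21}$ differ by $2\lambda(\lambda-s^2)$, and $A_1,A_2$ remain positive definite at $\lambda=0$. So $c_{12}<c_{21}$ for small $\lambda>0$. Fix such a $\lambda$. The derivative at $\zeta=0$ is then $2a(c_{12}-c_{21})+O(a^3)$, which is nonzero for small $a>0$. None of these choices depends on $\mu$, and Lemma 5.6 finishes the proof. ∎

## 6. Examples

**Example 1 (the opposite inequalities fail).** Let $m=1$, $n\ge2$, $P_v=I$ and $Q=1$. In each period of length $np$, let every regressor equal 1 for the same $p$ consecutive instants and 0 otherwise. Then $F=I/(2n)$ and $T_k=F_k/2$.

The prediction $\hat r_\omega=n^2$ does not depend on $p$. However, $r_\omega\to\infty$ as $p\to\infty$, because an error common to all sensors is not corrected during the silent intervals.

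For the noise, the equations decouple in an eigenbasis of $\mathcal L$. Given the phase, the variance of a mode obeys $x_{k+1}\le(1-b_k)^2x_k+\mu b_k/2$, where $b_k\in[0,1]$ is the corresponding eigenvalue of $B_k$. It therefore stays below $\mu/2$. The $n-1$ disagreement modes decay geometrically during silence, so $\limsup_{p\to\infty}r_v\le\frac12(1+\frac{n-1}n)<1$. In contrast, $\hat r_v\to n/4$ as $\nu\to0$.

Thus, under Conditions 3.1 and 3.2 alone, (2.2) gives no universal upper bound on the lag and no universal lower bound on the noise.

**Example 2 (feedback).** Let $n=1$, $v_k=0$, and let the $\omega_k$ be independent standard Gaussian vectors. Choose $\varphi_k=\tilde\Theta_k/\|\tilde\Theta_k\|$. Then $\tilde\Theta_{k+1}=(1-\mu/2)\tilde\Theta_k-\gamma\omega_{k+1}$. In the stationary regime $F=I/(2m)$, so $\hat r_\omega=m^2$, whereas

$$\mu\gamma^{-2}\,\mathbb E\|\tilde\Theta_k\|^2=\frac m{1-\mu/4}.$$

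Theorem 4.1 therefore cannot be extended to all adapted regressors.

## 7. Concluding remarks

For stationary exogenous regressors, the formula (2.2) remains informative without mixing and for all admissible gains. Its lag term is a lower bound up to a factor logarithmic in the condition number of the drift, and this order cannot be improved uniformly in the dimension. When $T_k=\sigma^2F_k$, its noise term is an upper bound up to an absolute factor.

We have not determined the best constant for isotropic drift, nor whether the factor 2 in Remark 4.2 is attained. For singular $Q$, it remains open whether $\hat r_\omega/r_\omega$ can be bounded in terms of $m$ alone, independently of the network.

## Appendix A. Proof of Lemma 5.3

Let $H,H'$ be symmetric matrices with eigenvalues $\lambda_a,\lambda_b'$ and orthonormal eigenvectors $w_a,w_b'$. Computing $w_a^T[f(H)-f(H')]w_b'$ gives

$$|f(H)-f(H')|^2=\sum_{a,b}[f(\lambda_a)-f(\lambda_b')]^2(w_a^Tw_b')^2. \tag{A.1}$$

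We apply this to $H_i=\begin{pmatrix}0&Z_i\\Z_i^T&0\end{pmatrix}$, for which $|H_i-H_j|^2=2|Z_i-Z_j|^2$.

(a) Extend $f_\tau$ to an odd function. By the Schwarz inequality,

$$\int[f_\tau(s)-f_\tau(s')]^2\rho(d\tau)\le c(s-s')^2\qquad\text{for all } s,s'\in\mathbb R. \tag{A.2}$$

The matrix $f_\tau(H_i)$ has the same form as $H_i$, with $f_\tau[Z_i]$ in place of $Z_i$. Hence (A.1) and (A.2) give

$$\int|f_\tau[Z_i]-f_\tau[Z_j]|^2\rho(d\tau)\le c|Z_i-Z_j|^2 .$$

Moreover, $\langle f_\tau[Z_i],F^if_\tau[Z_i]\rangle=\sum_af_\tau(s_a)^2u_a^TF^iu_a$. By (A.2) with $s'=0$, its integral is at most $c\langle Z_i,F^iZ_i\rangle$. Summing as in (5.1) proves (a).

(b) For $f(s)=|s|$, the matrix $f(H_i)$ is block diagonal with upper block $Y_i$. Thus (A.1) gives $|Y_i-Y_j|^2\le2|Z_i-Z_j|^2$. Also $\langle Y_i,F^iY_i\rangle=\langle Z_i,F^iZ_i\rangle$, and (b) follows. ∎

## Appendix B. Proof of Lemma 5.6

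*The signals.* Put $\alpha=\mu/2$. The function $H(z)=(z-1)/(z-1+\alpha)$ maps the unit circle onto the circle $\{(1+\zeta)/(2-\alpha):|\zeta|=1\}$.

Fix $i$. The matrix $(2-\alpha)D_i-I=(1-\frac\alpha2)(2D_i-I)-\frac\alpha2I$ is a contraction. By its singular value decomposition, it is a convex combination of orthogonal matrices. Diagonalizing these over $\mathbb C$, we obtain finitely many $w_a\in\mathbb C^d$ and $|\zeta_a|=1$ with

$$\sum_aw_a\bar w_a^T=I,\qquad \sum_a\frac{1+\zeta_a}{2-\alpha}\,w_a\bar w_a^T=D_i .$$

Choose distinct roots of unity $z_a$, with $z_az_b\ne1$ for all $a,b$, such that $\overline{H(z_a)}$ is as close to $(1+\zeta_a)/(2-\alpha)$ as we wish. Set

$$\chi_k^i=\sqrt2\,\Lambda_i^{1/2}\,\mathrm{Re}\sum_az_a^kw_a,\qquad \eta_k^i=\sqrt2\,\Lambda_i^{1/2}\,\mathrm{Re}\sum_a[1-H(z_a)]z_a^kw_a .$$

Then $\eta_{k+1}^i-\eta_k^i=\alpha(\chi_k^i-\eta_k^i)$. Let $p$ be a common period for all sensors. Over one period, the averages of $\chi_k^i$, $\chi_k^i(\chi_k^i)^T$ and $\chi_k^i(\chi_k^i-\eta_k^i)^T$ are, respectively,

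$$0,\qquad \Lambda_i,\qquad \Lambda_i^{1/2}\Big[\mathrm{Re}\sum_a\overline{H(z_a)}\,w_a\bar w_a^T\Big]\Lambda_i^{1/2}.$$

So the average $\Gamma'$ of

$$\Gamma_k=\mathrm{diag}\{\chi_k^i(\chi_k^i-\eta_k^i)^T\}+\mathcal L\otimes I_d$$

can be made arbitrarily close to $\Gamma$. Fix the signals so that $-\Gamma'$ is Hurwitz and $\mathcal I(\Gamma')$ is as close to $\mathcal I(\Gamma)$ as required.

For small $\varepsilon>0$, put

$$g_k^i=\mathrm{col}\{\sqrt\alpha,\ \varepsilon\chi_k^i\},\qquad \varphi_k^i=\frac{g_k^i}{\sqrt{\mu-\|g_k^i\|^2}},\qquad \nu=\frac{\varepsilon^2}\mu .$$

The gains are admissible and $\mu F_k^i=g_k^i(g_k^i)^T$. After reordering coordinates, $\bar B$ is the direct sum of $\alpha I_n+\varepsilon^2\mathcal L$ and $\varepsilon^2\hat\Gamma$. Hence Condition 3.2 holds and $\varepsilon^2\hat J(SQ^{1/2})\to\mathcal I(\hat\Gamma)$ as $\varepsilon\to0$.

*The exact dynamics.* Write the state of sensor $i$ in the homogeneous part of (2.1) as $(\xi_k^i,x_k^i)\in\mathbb R\times\mathbb R^d$. Put $u_k^i=\sqrt\alpha\,\xi_k^i+\varepsilon(\eta_k^i)^Tx_k^i$. The inner product of this state with $g_k^i$ is $u_k^i+\varepsilon(\chi_k^i-\eta_k^i)^Tx_k^i$. Substituting and using the recursion for $\eta_k^i$, we find for the stacked variables

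$$u_{k+1}=(1-\alpha)u_k+O(\varepsilon^2\|u_k\|+\varepsilon^3\|x_k\|),$$

$$x_{k+1}=(I-\varepsilon^2\Gamma_k)x_k+O(\varepsilon\|u_k\|).$$

Start from a unit vector at any phase $s$. The state stays in the unit ball, so $\|u_{s+t}\|=O((1-\alpha/2)^t+\varepsilon^3)$.

Fix $\tau>0$. Over $\tau/\varepsilon^2$ steps, the error terms in the second equation sum to $O(\varepsilon)$, and products of the matrices $I-\varepsilon^2\Gamma_k$ stay bounded. Their product over one period is $I-p\varepsilon^2\Gamma'+O(\varepsilon^4)$. It follows that, for every phase, the transition matrix over $\lfloor\tau/\varepsilon^2\rfloor$ steps converges to $\mathrm{diag}\{0,e^{-\tau\Gamma'}\}$ in the coordinates $(\xi,x)$.

Choose $\tau_0$ with $\|e^{-\tau_0\Gamma'}\|<1/2$. For small $\varepsilon$, every transition over $\lfloor\tau_0/\varepsilon^2\rfloor$ steps has norm at most $1/2$. This gives an exponential bound in $\tau$ that is uniform in $\varepsilon$. By dominated convergence,

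$$\varepsilon^2J(SQ^{1/2})=\int_0^\infty\mathbb E\big|\Phi_{\lfloor\tau/\varepsilon^2\rfloor}SQ^{1/2}\big|^2d\tau\longrightarrow\mathcal I(\Gamma').$$

Thus $r_\omega/\hat r_\omega\to\mathcal I(\Gamma')/\mathcal I(\hat\Gamma)$. ∎
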